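\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1]{\medskip\par\noindent{\bf Proof of #1}\ \ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\title{Only Small Singular Values Matter:\\ A Norm-free Generalization Bound for High-rank Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a generalization bound for deep networks that requires no upper bound on the weights and depends on the layers only through how close they are to losing rank.
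For inputs with a bounded density, it applies to the classifier itself, without a margin and without smoothing, and it covers activation functions such as tanh, sigmoid, softplus, and GELU.
With $P$ parameters, $L$ layers, and $U$ units, the sample complexity is $\tilde O(PL^{3/2})$, whereas the known weight-independent bound for such activation functions is $\tilde O(P^2U^2)$.
At fixed depth, a determinant factor like that of the Koopman-based theory enters only through a double logarithm.
We prove that this dependence is sharp: for a suitable smooth increasing activation function, networks of norm at most one become unlearnable at exactly this rate as they approach rank deficiency.
\end{abstract}

\section{Introduction}
Most generalization bounds for neural networks ask the weight matrices to be small.
Norm-based bounds grow with products of their norms~\citep{bartlett17,golowich18,shamir26}, compression-based bounds favor nearly low-rank matrices~\citep{arora18}, and parameter-counting bounds contain the logarithm of a Lipschitz constant~\citep{long20}.
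VC-dimension bounds are the exception.
For $P$ parameters, $L$ layers, and $U$ units, they are $\tilde O(PL)$ for piecewise linear activation functions and $\tilde O(PL^2)$ for piecewise polynomial ones~\citep{bartlett98,bartlett19}.
For tanh, sigmoid, and other Pfaffian functions, the bound is $\tilde O(P^2U^2)$~\citep{karpinski97}, and recent work still relies on it~\citep{dooley26,li26}.
For general smooth activation functions, the VC-dimension can be infinite~\citep{sontag92}.

Networks with high-rank weights nevertheless generalize in practice~\citep{goldblum20}.
To explain this, \citet{hashimoto24,hashimoto25} wrote a network as a product of Koopman operators; see \citet{hashimoto26} and \citet{mohammadigohari26} for extensions.
For invertible weights $W_l$ and sample size $S$, the bound of \citet{hashimoto25} is
\begin{align}
O\bigg(\frac{E(c)\Vert v\Vert\prod_{l=1}^{L-1}\Vert K_{\sigma_l}\Vert}{\sqrt S\prod_{l=1}^L\det(W_l^*W_l)^{1/4}}\bigg),\label{eq:previous}
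\end{align}
where $K_{\sigma_l}$ is the Koopman operator of the $l$th activation function and $v\in L^2$ is the final transformation.
The form of this bound suggests that large singular values are harmless.

However, (\ref{eq:previous}) concerns the network convolved with a Gaussian of variance $1/(2c)$.
The factor $E(c)$ is a power of $c$ whose exponent is proportional to the dimension, so nothing follows for the network itself.
Moreover, the bound is an estimate of the $L^2$ norm of the model, and a large determinant makes it small by making the model close to zero.
This leaves two questions open.
Does high rank, with no control of the norms, make the actual classifier generalize from about as many samples as parameters?
And is the rank really responsible?

In this paper, we answer both questions affirmatively for inputs with a bounded density.
Consider an activation function with slope bounded below, such as a leaky softplus, and widths at most $d$.
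Simultaneously for all surjective weight matrices, the test error exceeds the training error by at most
\begin{align}
O\Bigg(\sqrt{\frac{PL^2}{S}\log\bigg(\mathrm{e}dLS\Big(1+\log\prod_{l=1}^L\frac{\det(I+W_lW_l^*)}{\det(W_lW_l^*)}\Big)\bigg)}\Bigg).\label{eq:ours}
\end{align}
This expression decreases in every singular value.
At the price of a single logarithm in place of the double one, $L^2$ improves to $L^{3/2}$.
For saturating activation functions, the denominator uses only the columns of the unsaturated units, and the condition is checked on the training points.
For dense networks, the sample complexity drops from $\tilde O(d^6L^4)$ to $\tilde O(d^2L^{5/2})$.
For convolutional networks, its dependence on the number of units drops from quadratic to logarithmic.

To achieve this, we propagate errors backward.
If the weights are unbounded, no approximation of the activation function is accurate at the output.
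If the layers have high rank, though, the approximate network reproduces the true output \emph{exactly at a nearby input}, and the distance depends only on the small singular values.
It then remains to show that no choice of weights can put many sample points near the breakpoints of the approximate network.
This is backward error analysis~\citep{wilkinson63} in the form of a shadowing lemma~\citep{bowen75}.
Perturbations of the first layer were exchanged for input perturbations by \citet{ma21}, perturbations of all layers underlie the margin of \citet{wei20}, and surjective layers were used to study decision regions by \citet{nguyen18}.
Volumes of tubes around decision boundaries were bounded by \citet{lezeau26}.
Our counting builds on \citet{bartlett98} and on the subdivision method of \citet{yomdin87}.

Our contributions are the following.
\begin{itemize}[nosep,leftmargin=*]
\item We show that a rank condition turns errors in all hidden units into a small displacement of the input, whatever the size of the weights (Section~\ref{sec:setting}).
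\item We derive Rademacher complexity and risk bounds that are linear in $P$ and contain no norm (Section~\ref{sec:bound}), and we apply them to general and convolutional networks (Section~\ref{sec:general}).
\item We prove a matching lower bound at depth two, which shows that norm constraints cannot replace the rank condition (Section~\ref{sec:lower}).
\end{itemize}

\paragraph{Notations and remarks}
We write $\Vert\cdot\Vert$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order.
For a matrix $W$, $s_{\min}(W)^2$ is the smallest eigenvalue of $WW^*$.
We set $\sgn t=1$ for $t\ge0$ and $\sgn t=-1$ otherwise.
The letter $C$ denotes constants that depend only on the number $A$ in Assumption~\ref{as:sigma} and may change from line to line.
Proofs are collected in Appendix~\ref{ap:proofs}.

\section{Preliminaries}
\subsection{Koopman operator and backward factor}
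For an invertible matrix $W$, the Koopman operator $h\mapsto h\circ W$ on $L^2$ has norm $|\det W|^{-1/2}$.
This measures how much $W^{-1}$ enlarges volumes.
We use a counterpart for lengths, in which only some columns of $W$ may be used for the inversion.

\begin{definition}[Backward factor]
Let $W\in\R^{m\times n}$, and let $D$ be an $n\times n$ diagonal matrix with entries in $\{0,1\}$.
The \emph{backward factor} $\kappa(W,D)$ is the least $M\ge0$ with $I+WW^*\preceq M^2WDW^*$.
It is $\infty$ if $WDW^*$ is singular.
\end{definition}

\begin{lemma}\label{lem:kappa}
Assume $\kappa=\kappa(W,D)<\infty$.
Then $1\le\kappa^2\le\det(I+WW^*)/\det(WDW^*)$, and $\kappa^2=1+s_{\min}(W)^{-2}$ if $D=I$.
For all $\zeta\in\R^m$ and $u\in\R^n$, there is $w=Dw$ with $W(w+u)=\zeta$ and $\Vert w\Vert\le\kappa(\Vert\zeta\Vert+\Vert u\Vert)$.
\end{lemma}

\subsection{Activation functions}
\begin{assumption}\label{as:sigma}
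The function $\sigma:\R\to\R$ is continuous. There are $A\ge1$, $a\in(0,1]$, and an interval $\Lambda=[\lambda_-,\lambda_+)\cap\R$, possibly empty or unbounded, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\sigma$ is smooth on $\R\setminus\mathbb Z$, where $|\sigma^{(j)}|\le(Aj)^{Aj}$ for all $j\ge1$;
\item there are affine functions $\ell_\pm$ with $|\sigma(t)-\ell_\pm(t)|\le A\mathrm e^{-|t|/A}$ for $\pm t\ge0$;
\item $\sigma(t+s)-\sigma(t)\ge as$ and $\sigma(t)-\sigma(t-s)\ge as$ for $t\in\Lambda$ and $0\le s\le1$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:sigma}
By Cauchy's estimates, (i) holds if $\sigma'$ is bounded and holomorphic on a strip around $\R$.
For tanh and sigmoid, we can take $\Lambda=[-R,R)$ with $\log(1/a)=O(R+1)$.
For softplus, GELU, SiLU, ELU, and the exact ReLU, we can take $\Lambda=[1,\infty)$ and $a=1/2$.
For the Leaky ReLU with slope $a$, for $at+(1-a)\log(1+\mathrm e^t)$, and for $at+\tanh t$, we can take $\Lambda=\R$.
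\end{example}

A finite set $T\subset\R$ of \emph{breakpoints} cuts $\R$ into intervals that are closed on the left and open on the right.
We call them \emph{pieces}.

\begin{lemma}\label{lem:approx}
Let $B\ge2$, $\eta=\mathrm e^{-B}$, and $q=\lceil2B\rceil$.
There are continuous functions $\sigma_{\rm c},\sigma_{\rm f}$ within uniform distance $\eta$ of $\sigma$, and breakpoint sets $T_{\rm c},T_{\rm f}$ containing $0$ and the finite endpoints of $\Lambda$, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item $|T_{\rm c}|\le B^C$, and on each piece $\sigma_{\rm c}$ is either affine, or a polynomial of degree at most $q$ with oscillation at most $2$;
\item $|T_{\rm f}|\le B^C\mathrm e^{B/2}$, and $\sigma_{\rm f}$ is affine on each piece.
\end{enumerate}
\end{lemma}
We call $\sigma_{\rm c}$ the coarse and $\sigma_{\rm f}$ the fine approximation.

\subsection{Diffuse distributions and sign patterns}
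\begin{definition}[Diffuse distribution]
Let $\rho\ge1$.
A probability measure $\mu$ on $\R^n$ is \emph{$\rho$-diffuse} if $\mu(E)\le\rho\ell$ for every Borel set $E$ that meets all lines parallel to some coordinate axis in sets of length at most $\ell$.
\end{definition}
By Fubini's theorem, a density bounded by $\rho$ on $[0,1]^n$ is $\rho$-diffuse.
The Gaussian density $p_{c,x}(y)=(c/\pi)^{n/2}\mathrm e^{-c\Vert y-x\Vert^2}$ with $c\ge1$ is $\sqrt c$-diffuse, and so is any mixture of its translates.

We also use the following consequence of a theorem of \citet{warren68}; see \citet[Corollary 2.1]{goldberg95}.
\begin{lemma}[Warren's bound]\label{lem:warren}
Any $m\ge1$ real polynomials of degree at most $\Delta\ge1$ on $\R^P$ take at most $(8\mathrm e\Delta m)^P$ sign vectors in $\{-,0,+\}^m$.
\end{lemma}

\section{Problem Setting}\label{sec:setting}
\subsection{Deep models and their backward factors}
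Let $d_0,\ldots,d_L\le d$ with $d_L=1$.
Let $W_l\in\R^{d_l\times d_{l-1}}$ and $b_l\in\R^{d_l}$ be fixed affine functions of a parameter $\theta\in\R^P$.
Thus, weights may be shared or frozen.
We consider
\begin{align*}
z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\sigma(z_l)+b_{l+1},\qquad f_\theta(x)=\sgn z_L,
\end{align*}
where $\sigma$ acts elementwise.
Each unit may have its own $\sigma$ and $\Lambda$, with common constants $A$ and $a$.
We suppress this index, also for the breakpoints, and we treat the output unit as having the identity activation.

A unit is \emph{live} if $z_{l,i}\in\Lambda$.
Let $D_l$ be the diagonal matrix that indicates the live units of layer $l$, and let $D_0=I$.
For $M\ge1$, we set
\begin{align*}
\kappa(\theta,x)=\max_{1\le l\le L}\kappa(W_l,D_{l-1}),\qquad f^M_\theta(x)=f_\theta(x)\one[\kappa(\theta,x)\le M],\qquad\mathcal F_M=\{f_\theta^M\mid\theta\in\R^P\}.
\end{align*}
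The classifier $f_\theta^M$ abstains where the network is too close to losing rank.
The parameter $\theta$ ranges over the whole space.

\subsection{Shadowing for analyzing deep models}
Fix $\eta>0$.
A \emph{pseudo-orbit from $y$} is a sequence $\hat z_1=W_1y+b_1$, $\hat z_{l+1}=W_{l+1}\hat h_l+b_{l+1}$ with $\Vert\hat h_l-\sigma(\hat z_l)\Vert_\infty\le2\eta$.
Let $\hat D_l$ indicate its live units, with $\hat D_0=I$.
Two pseudo-orbits from the same point can be arbitrarily far apart.
Nevertheless, we have the following lemma.

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $\bar\sigma$ be continuous with $|\bar\sigma-\sigma|\le\eta$, and let $\bar z_l(\cdot)$ be the layers of the network with $\bar\sigma$ in place of $\sigma$.
Assume $r:=6\sqrt d\,L(M/a)^L\eta\le1$.
If a pseudo-orbit from $y$ satisfies $\kappa(W_j,\hat D_{j-1})\le M$ for all $j\le l$, then $\hat z_l=\bar z_l(y')$ for some $y'$ with $\Vert y'-y\Vert\le r$.
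\end{lemma}

The freedom in choosing pseudo-orbits also keeps degrees from multiplying along a line.

\begin{lemma}\label{lem:line}
Let $B\ge2$ and $\eta=\mathrm e^{-B}$.
For every $\theta$ and every line in $\R^{d_0}$, we can choose a pseudo-orbit from each point of the line so that, for all $l$, $i$, and $t\in\R$, the line splits into at most $(dB)^{CL}$ intervals on each of which $\hat z_{l,i}-t$ has constant sign.
\end{lemma}

\section{Rademacher Complexity Bound}\label{sec:bound}
Let $\epsilon_1,\ldots,\epsilon_S$ be independent uniform signs, and let $\hat R(\mathcal F,x_1,\ldots,x_S)=\E_\epsilon[\sup_{f\in\mathcal F}\sum_s\epsilon_sf(x_s)]/S$.
We set
\begin{align}
H=\log\frac{\mathrm edLS\rho M}{a},\qquad V(M)=P\min\big\{L^{3/2}H,\ L^2\log(\mathrm edLSH)\big\}.\label{eq:V}
\end{align}
The main step replaces $\mathcal F_M$ by a class with a small growth function.
This class may answer $*$ (``unknown''), but it does so rarely and it is otherwise exact.

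\begin{proposition}\label{prop:surrogate}
Given $M$, $\rho$, and $S$, there is a Borel map $(\theta,x)\mapsto\omega_\theta(x)\in\{-1,0,1,*\}$ such that:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\omega_\theta(x)=f^M_\theta(x)$ whenever $\omega_\theta(x)\neq*$;
\item $\mu\{x\mid\omega_\theta(x)=*\}\le1/S$ for every $\theta$ and every $\rho$-diffuse $\mu$;
\item for any $x_1,\ldots,x_S$, the vector $(\omega_\theta(x_s))_{s\le S}$ takes at most $\mathrm e^{CV(M)}$ values as $\theta$ ranges over $\R^P$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Let $x_1,\ldots,x_S$ be independent with $\rho$-diffuse distributions.
Then
\begin{align*}
\E\big[\hat R(\mathcal F_M,x_1,\ldots,x_S)\big]\le C\sqrt{V(M)/S}.
\end{align*}
Let moreover $(x_s,y_s)$ be i.i.d.\ copies of $(x,y)$, with $y\in\{-1,1\}$.
Then, with probability at least $1-\delta$, for all $\theta\in\R^P$ and all $M\ge1$,
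\begin{align}
\Pr[f_\theta(x)\ne y]\le\frac1S\sum_{s=1}^S\one\big[f_\theta(x_s)\neq y_s\text{ or }\kappa(\theta,x_s)>M\big]+C\sqrt{\frac{V(M)+\log(1/\delta)}{S}}.\label{eq:risk}
\end{align}
\end{theorem}
The backward factors in (\ref{eq:risk}) are computed from the trained network and the training set.
No assumption is made on the labels.

\subsection{Invertible neural networks}\label{subsec:invertible}
Let $\Lambda=\R$.
Then every unit is live, and $\kappa(\theta)^2=1+\max_ls_{\min}(W_l)^{-2}$ does not depend on $x$.
Taking $M=\kappa(\theta)$ in (\ref{eq:risk}) and applying Lemma~\ref{lem:kappa} gives (\ref{eq:ours}) for fixed $\rho$, $a$, and $\delta$.
This covers every network with invertible hidden layers and a nonzero output row, and more generally every network with surjective weights.

We also obtain a bound for the Gaussian regularization of \citet{hashimoto25}, with no assumption on the sample.
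Let $v:\R\to\R$ be absolutely continuous with $v'\in L^1$, let $c\ge1$, and set $F_c(\theta,x)=\int v(z_L(y))p_{c,x}(y)\,\mathrm dy$.

\begin{corollary}\label{cor:reg}
Let $\Lambda=\R$, and let $V$ be given by (\ref{eq:V}) with $\rho=\sqrt c$.
For all $x_1,\ldots,x_S$,
\begin{align*}
\hat R(\{F_c(\theta,\cdot)\mid\kappa(\theta)\le M\},x_1,\ldots,x_S)\le C\Vert v'\Vert_{L^1}\sqrt{V(M)/S}.
\end{align*}
\end{corollary}

\begin{remark}
In (\ref{eq:previous}), the factor $E(c)$ is exponential in $d$, and $\Vert K_\sigma\Vert$ can be as large as $a^{-d/2}$.
In Corollary~\ref{cor:reg}, both $c$ and $1/a$ enter through a double logarithm.
In exchange, the number of parameters appears, and our final transformation acts on a scalar.
\end{remark}

\section{Generalization to Non-constant Width Neural Networks}\label{sec:general}
\subsection{Neural network with surjective weight matrices}
A finite backward factor requires $d_0\ge d_1\ge\cdots\ge d_L$.
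If the width decreases, some units may saturate or die, since
\begin{align*}
\kappa(W_l,D_{l-1})^2\le\frac{1+\Vert W_l\Vert^2}{s_{\min}(W_lD_{l-1})^2}.
\end{align*}
It suffices that the live columns span the next layer, and the right-hand side stays bounded when $W_l$ is scaled up.
This is how Theorem~\ref{thm:main} applies to GELU or softplus networks with large weights.

\begin{remark}
For tanh with $\Lambda=[-R,R)$, the second term of the minimum in (\ref{eq:V}) grows like $\log R$.
Inputs at which too few units remain live count as errors in (\ref{eq:risk}).
This corresponds to the tradeoff between the determinant and $\Vert K_\sigma\Vert$ observed by \citet{hashimoto25}.
\end{remark}

\subsection{General neural network}
For arbitrary widths and ranks, regularizing every layer supplies the missing rank.
Let $\xi_l,\xi_l'$ be independent vectors with density $p_{c,0}$, and set $G_c(\theta,x)=\E[v(z_L)]$, where now
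\begin{align*}
z_1=W_1(x+\xi_0)+b_1+\xi_1',\qquad z_{l+1}=W_{l+1}(\sigma(z_l)+\xi_l)+b_{l+1}+\xi'_{l+1}.
\end{align*}

\begin{corollary}\label{cor:general}
Let $\sigma$ satisfy (i) and (ii) of Assumption~\ref{as:sigma}, and let $V$ be given by (\ref{eq:V}) with $\rho=\sqrt c$, $a=1$, and $2dL$ in place of $d$.
For all $x_1,\ldots,x_S$,
\begin{align*}
\hat R(\{G_c(\theta,\cdot)\mid\theta\in\R^P\},x_1,\ldots,x_S)\le C\Vert v'\Vert_{L^1}\sqrt{V(\sqrt2)/S}.
\end{align*}
\end{corollary}
\citet{pour22} showed that additive noise gives weight-independent bounds for sigmoid networks.
Corollary~\ref{cor:general} also allows unbounded activation functions, and it depends on the noise level through a double logarithm.

\subsection{Convolutional neural network}
Let $\Lambda=\R$.
For $l<L$, let $W_l$ be average pooling over disjoint windows of size $m_l\le d$, followed by a circular convolution with Fourier components $\gamma_{l,k}$.
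Then $s_{\min}(W_l)^2=\min_k|\gamma_{l,k}|^2/m_l$.
If all $|\gamma_{l,k}|\ge\gamma$ and $\Vert W_L\Vert\ge\gamma/\sqrt d$, then $\kappa(\theta)^2\le1+d/\gamma^2$, and
\begin{align*}
V(\kappa(\theta))\le CPL^{3/2}\log\big(\mathrm edLS\rho(1+\gamma^{-1})/a\big).
\end{align*}
Here $P$ counts each shared coefficient once.
The filters may be arbitrarily large, and for fixed $P$ the size of the image enters only logarithmically.

\section{Optimality of the Bound}\label{sec:lower}
We now show that the dependence on the rank is real.
Let $\Theta_{d,M}$ be the set of two-layer dense networks with $d_0=d_1=d$, $\Vert W_1\Vert,\Vert W_2\Vert,\Vert b_1\Vert\le1$, $b_2=0$, and $\kappa(\theta)\le M$.

\begin{theorem}\label{thm:lower}
There are constants $c_0,C_0>0$ and a $C^\infty$ activation function satisfying Assumption~\ref{as:sigma} with $\Lambda=\R$ and $a=1/2$ such that the following holds.
Let $d\ge8$ be even, $\log M\ge C_0d^4$, and
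\begin{align*}
S\le c_0d^2\log\log M.
\end{align*}
For every learning algorithm there is $\theta\in\Theta_{d,M}$ such that, given $S$ independent uniform points of $[0,1]^d$ labeled by $f_\theta$, the algorithm has test error at least $c_0$ with probability at least $1/2$.
\end{theorem}
The proof uses the cancellation between two opposite units that goes back to \citet{sontag92}, and the packing argument of \citet{benedek91}.

By (\ref{eq:risk}), $Cd^2\log\log M$ samples suffice in this regime for any fixed accuracy and confidence, up to a factor depending on these two, even without the norm constraints.
The sample complexity is therefore $\Theta(P\log\log M)$ both with and without the norm constraints.
Removing the rank constraint makes it infinite.

\begin{remark}
A lower bound on $|\det W_1|$ alone would not suffice.
We can add an input and a hidden unit that the output ignores, and give this unit an arbitrarily large weight.
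The ratio $\det(I+WW^*)/\det(WW^*)$ does not let large singular values hide small ones.
\end{remark}

\section{Conclusion and Limitation}
We proved that high-rank networks generalize on diffuse data from a number of samples that is nearly linear in the number of parameters at fixed depth, however large their weights are.
High rank lets internal errors be moved to the input, where the randomness of the data absorbs them.
The lower bound shows that, over our class of activation functions, this property cannot be replaced by small norms.

The results have limits.
They count parameters, so they do not explain generalization from $S\ll P$ samples.
For the unregularized network, they need diffuse inputs and non-increasing widths.
In particular, they do not close the gap between the distribution-free bounds of \citet{koiran97} and \citet{karpinski97} for sigmoid networks.
The lower bound uses a specially constructed activation function; for tanh, finite VC-dimension rules out unbounded growth in $M$.
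For piecewise linear activation functions, the bound of \citet{bartlett19} remains better than ours, and we do not know whether $L^{3/2}$ can be reduced to $L$.

\appendix
\section*{Appendix}
\section{Proofs}\label{ap:proofs}
We prove the statements in the order of the main text.

\begin{proof}{Lemma~\ref{lem:kappa}}
Let $G=WDW^*$.
Since $G\preceq WW^*$, all eigenvalues of $G^{-1/2}(I+WW^*)G^{-1/2}$ are at least $1$.
The largest is $\kappa^2$, and their product is the ratio of the determinants.
For $D=I$, this matrix is $I+(WW^*)^{-1}$.

The definition of $\kappa$ gives $\Vert G^{-1/2}\Vert\le\kappa$ and $\Vert G^{-1/2}W\Vert\le\kappa$.
The vector $w=DW^*G^{-1}(\zeta-Wu)$ satisfies $Ww=\zeta-Wu$ and $\Vert w\Vert=\Vert G^{-1/2}(\zeta-Wu)\Vert\le\kappa(\Vert\zeta\Vert+\Vert u\Vert)$.
\end{proof}

\begin{proof}{Lemma~\ref{lem:approx}}
Let $R=\lceil A(B+\log 2A)\rceil$.
For $\pm t\ge R$, define both functions as $\ell_\pm(t)+\sigma(\pm R)-\ell_\pm(\pm R)$.
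The error is at most $2A\mathrm e^{-R/A}\le\eta$.
Cut $[-R,R]$ into intervals of length $1/p$, where $p\in\mathbb N$.
On each, interpolate $\sigma$ by a polynomial of degree $k$ at $k+1$ equally spaced nodes that include the endpoints.
The result is continuous.
No interval has an integer in its interior, so the interpolation remainder is at most $\big((A(k+1))^A/p\big)^{k+1}$.

For $\sigma_{\rm c}$, take $k=q$ and $p=\lceil2(A(q+1))^A\rceil$.
The error is at most $2^{-q-1}\le\eta$, and the oscillation on each interval is at most $A^A/p+2\eta\le2$.
For $\sigma_{\rm f}$, take $k=1$ and $p=\lceil(2A)^A\mathrm e^{B/2}\rceil$.
In both cases, the grid together with the endpoints of $\Lambda$ has at most $2Rp+3$ points.
\end{proof}

\begin{proof}{Lemma~\ref{lem:shadow}}
Set $\zeta_l=0$.
For $j=l-1,\ldots,1$, we construct $\zeta_j$ with
\begin{align}
W_{j+1}\bar\sigma(\hat z_j+\zeta_j)+b_{j+1}=\hat z_{j+1}+\zeta_{j+1},\qquad\Vert\zeta_j\Vert\le6\sqrt d\,\eta(l-j)(M/a)^{l-j}.\label{eq:back}
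\end{align}
If unit $i$ is not live, set $\zeta_{j,i}=0$ and $u_i=\bar\sigma(\hat z_{j,i})-\hat h_{j,i}$.
If it is live, set $u_i=0$.
Then $\Vert u\Vert\le3\sqrt d\,\eta$.
Lemma~\ref{lem:kappa} gives $w$, supported on the live units, with $W_{j+1}(w+u)=\zeta_{j+1}$ and $\Vert w\Vert\le M(\Vert\zeta_{j+1}\Vert+3\sqrt d\,\eta)$.

Put $s_i=(|w_i|+3\eta)/a$.
The vector $(s_i)_i$ has norm at most $(M/a)(\Vert\zeta_{j+1}\Vert+6\sqrt d\,\eta)$.
This is at most the bound in (\ref{eq:back}), and hence at most $1$.
For a live unit, Assumption~\ref{as:sigma}(iii) therefore gives
\begin{align*}
\bar\sigma(\hat z_{j,i}+s_i)\ge\sigma(\hat z_{j,i})+as_i-\eta\ge\hat h_{j,i}+|w_i|,
\end{align*}
and likewise $\bar\sigma(\hat z_{j,i}-s_i)\le\hat h_{j,i}-|w_i|$.
By the intermediate value theorem, there is $\zeta_{j,i}\in[-s_i,s_i]$ with $\bar\sigma(\hat z_{j,i}+\zeta_{j,i})=\hat h_{j,i}+w_i$.
Thus $\bar\sigma(\hat z_j+\zeta_j)=\hat h_j+w+u$, which proves (\ref{eq:back}).

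Finally, Lemma~\ref{lem:kappa} gives $w$ with $W_1w=\zeta_1$ and $\Vert w\Vert\le M\Vert\zeta_1\Vert\le r$.
For $y'=y+w$, we have $\bar z_j(y')=\hat z_j+\zeta_j$ for all $j\le l$.
\end{proof}

\begin{proof}{Lemma~\ref{lem:line}}
We refine a partition of the line into intervals, counting points as intervals, so that $\hat z_l$ is a polynomial of degree at most $q$ on each.
For $l=1$, one interval suffices.

Take an interval of stage $l$.
Cut it at the points where a nonconstant $\hat z_{l,i}$ takes a value in $T_{\rm c}$.
This gives at most $2dq|T_{\rm c}|+1$ intervals $J$.
On each, $\psi_i=\sigma_{\rm c}(\hat z_{l,i})$ is a polynomial.
Either it has degree at most $q$, or it has degree at most $q^2$ and stays within $1$ of a constant.
In the first case, set $\hat h_{l,i}=\psi_i$.
If $J$ is a point or is unbounded, only the first case is needed.

Otherwise, cut $J$ into $4q^4$ equal parts.
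In the second case, let $\hat h_{l,i}$ be the Taylor polynomial of $\psi_i$ of degree $q$ at the left end of each part.
Repeated use of Markov's inequality for polynomials gives $\sup_J|\psi_i^{(q+1)}|\le(2q^4/|J|)^{q+1}$.
Hence $|\hat h_{l,i}-\psi_i|\le2^{-q-1}\le\eta$, and $|\hat h_{l,i}-\sigma(\hat z_{l,i})|\le2\eta$.
The next layer $\hat z_{l+1}=W_{l+1}\hat h_l+b_{l+1}$ again has degree at most $q$.

Each layer multiplies the number of intervals by at most $(dB)^C$.
Cutting at the zeros of $\hat z_{l,i}-t$ multiplies it by at most $2q+1$.
\end{proof}

\begin{proof}{Proposition~\ref{prop:surrogate}}
We use one construction with two choices of parameters, one for each term of the minimum in (\ref{eq:V}):
\begin{align*}
\text{coarse: }\ B=C_1dLH,\ \ (\bar\sigma,T)=(\sigma_{\rm c},T_{\rm c});\qquad\text{fine: }\ B=C_1LH,\ \ (\bar\sigma,T)=(\sigma_{\rm f},T_{\rm f}).
\end{align*}
The constant $C_1\ge2$ is fixed in Steps 3 and 4, and the constants $C$ up to those steps do not depend on it.
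In both cases, $\log B\le(2+\log C_1)H$.
Let $\eta=\mathrm e^{-B}$, let $r$ be as in Lemma~\ref{lem:shadow}, and put $r_l=(4\sqrt d)^{L-l}r$ for $0\le l\le L$.
Then
\begin{align}
r=r_L\le\cdots\le r_0\le\mathrm e^{-B+CLH},\label{eq:r0}
\end{align}
which is at most $1$ for large $C_1$.

\smallskip\noindent\emph{Step 1: definition of $\omega$.}
The \emph{pattern} of a layer lists the pieces of $T$ that contain its coordinates.
It determines the live units and the signs.
The \emph{reference pattern} is that of $\bar z_1(x),\ldots,\bar z_L(x)$.
In the layers before $l$, replace $\bar\sigma$ by the polynomials that the reference pattern selects.
This gives a polynomial map $g_l$ of the input and of $\theta$, with $g_l(x)=\bar z_l(x)$.
For a coordinate $g$ of $g_l$, let
\begin{align*}
N_l(g)^2=\sum_{k\ge1}(2r_l)^{2k}\Vert\nabla^kg(x)\Vert^2,
\end{align*}
where $\Vert\nabla^kg\Vert^2=\sum_{j_1,\ldots,j_k}(\partial_{j_1}\cdots\partial_{j_k}g)^2$ involves derivatives in the input only.
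For $l=1,\ldots,L$, perform two tests in this order.
\begin{itemize}[nosep,leftmargin=*]
\item \emph{Rank test.} If $\kappa(W_l,\bar D_{l-1})>M$, where $\bar D_{l-1}$ is read from the reference pattern and $\bar D_0=I$, stop and output $0$.
\item \emph{Distance test.} If $|g(x)-t|<N_l(g)$ for some coordinate $g$ of $g_l$ and some $t\in T$, stop and output $*$.
\end{itemize}
If all tests are passed, output $\sgn\bar z_L(x)$.
The output is $\omega_\theta(x)$.
Its level sets are semialgebraic.

\smallskip\noindent\emph{Step 2: agreement.}
Suppose that both tests are passed in the layers $1,\ldots,l$, where $l\ge0$.
We claim the following for every $y$ with $\Vert y-x\Vert\le r_l-r$.
\begin{enumerate}[nosep,label=(A\arabic*)]
\item Every pseudo-orbit from $y$ has the reference pattern in the layers $1,\ldots,l$.
\item If the rank test of layer $l+1$ is also passed, then $\hat z_{l+1}=g_{l+1}(y')$ for some $y'$ with $\Vert y'-y\Vert\le r$.
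\end{enumerate}
Let $g$ be a coordinate of $g_j$ with $j\le l$, and let $\Vert u\Vert\le r_j$.
Taylor's formula and the Cauchy--Schwarz inequality give $|g(x+u)-g(x)|\le N_j(g)/\sqrt3$.
So either $g$ is constant, or $g(x+u)-t$ has the same strict sign as $g(x)-t$ for every $t\in T$.
By induction on $j$, on the ball of radius $r_l$ around $x$, the network $\bar z$ has the reference pattern up to layer $l$, and $\bar z_j=g_j$ for $j\le\min\{l+1,L\}$.

Now suppose that a pseudo-orbit from $y$ has the reference pattern before layer $j\le l+1$, and that the rank tests up to layer $j$ are passed.
Lemma~\ref{lem:shadow} gives $\hat z_j=\bar z_j(y')$ with $\Vert y'-y\Vert\le r$, and $y'$ lies in that ball.
Induction on $j$ proves (A1) and (A2).

The true layers $z_j(x)$ form a pseudo-orbit from $x$.
If the output is $0$ because the rank test fails in layer $l+1$, then (A1) gives $D_l=\bar D_l$, so $\kappa(\theta,x)>M$.
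If all tests are passed, then (A1) with $l=L$ gives $\kappa(\theta,x)\le M$ and $f_\theta(x)=\sgn\bar z_L(x)$.
This proves (a).

\smallskip\noindent\emph{Step 3: (b) in the coarse case.}
Fix $\theta$.
The polynomials $g$ have degree at most $\Delta=(q+1)^L$, both in the input and in $\theta$.
As the pattern varies, there are at most $dL(|T|+1)^{dL+1}$ polynomials $g-t$.
Let $\lambda=1/(4\sqrt d\,r_0)$.
Suppose that at $x$
\begin{align}
|\partial_j\partial^\alpha(g-t)|\le\lambda|\partial^\alpha(g-t)|\quad\text{for all $j$ and all multi-indices $\alpha$.}\label{eq:logder}
\end{align}
Then $\Vert\nabla^kg\Vert^2\le(d\lambda^2)^k(g-t)^2$, so $N_l(g)^2\le\sum_{k\ge1}4^{-k}(g-t)^2\le(g-t)^2$.
Thus the output $*$ implies that (\ref{eq:logder}) fails for one of these polynomials, and for one of at most $d(\Delta+1)^d$ pairs $(j,\alpha)$.

Let $\psi$ be a univariate polynomial of degree at most $\Delta$.
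A real point with $|\psi'|>\lambda|\psi|$ exists only if $\psi\not\equiv0$, and it lies within $\Delta/\lambda$ of a complex root of $\psi$.
Such points form a set of length at most $2\Delta^2/\lambda$.
We apply this on the lines parallel to the $j$th axis and use (\ref{eq:r0}):
\begin{align*}
\mu\{\omega_\theta=*\}\le dL(|T|+1)^{dL+1}\cdot d(\Delta+1)^d\cdot8\rho\Delta^2\sqrt d\,r_0\le\mathrm e^{-B+CdL(H+\log B)}.
\end{align*}
For large $C_1$, this is at most $\mathrm e^{-H}\le1/S$.

\smallskip\noindent\emph{Step 4: (b) in the fine case.}
Now $g$ is affine in the input, and $N_l(g)=2r_l\Vert\nabla g\Vert$.
Fix $\theta$, a unit $(l,i)$, a breakpoint $t$, and an input coordinate $j$.
Let $E$ be the set of $x$ that reach the distance test of layer $l$ and satisfy, for $g=g_{l,i}$,
\begin{align*}
|g(x)-t|<2r_l\Vert\nabla g\Vert,\qquad|\partial_jg|\ge\Vert\nabla g\Vert/\sqrt d.
\end{align*}
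At most $d^2L|T|$ such sets cover $\{\omega_\theta=*\}$.

For $x\in E$, let $y^\pm=x\pm3\sqrt d\,r_le_j$.
Since $3\sqrt d\,r_l\le r_{l-1}-r$, (A2) shows that every pseudo-orbit from $y^\pm$ satisfies $|\hat z_{l,i}-g(y^\pm)|\le r_l\Vert\nabla g\Vert$.
The numbers $g(y^\pm)-g(x)$ have opposite signs and absolute value at least $3r_l\Vert\nabla g\Vert$.
Hence $\hat z_{l,i}-t$ has opposite signs at $y^+$ and $y^-$, for every choice of pseudo-orbits.

On each line parallel to $e_j$, make the choice of Lemma~\ref{lem:line}.
Then every point of $E$ on the line lies within $r_0$ of one of at most $(dB)^{CL}$ endpoints.
Since $|T|\le B^C\mathrm e^{B/2}$, we obtain
\begin{align*}
\mu\{\omega_\theta=*\}\le d^2L|T|\cdot2\rho r_0(dB)^{CL}\le\mathrm e^{-B/2+CL(H+\log B)}.
\end{align*}
For large $C_1$, this is at most $1/S$.
From now on, $C_1$ is fixed and absorbed into $C$.

\smallskip\noindent\emph{Step 5: (c) in the coarse case.}
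Fix $x_1,\ldots,x_S$.
In a \emph{round}, each sample point asks for the signs of at most $m$ polynomials in $\theta$ of degree at most $\Delta'$, chosen according to earlier answers.
By Lemma~\ref{lem:warren}, a round multiplies the number of possible lists of answers by at most $(8\mathrm e\Delta'mS)^P$.

A symmetric matrix $X$ is positive semidefinite if and only if all coefficients of $\det(\tau I+X)$, as a polynomial in $\tau$, are nonnegative.
Hence, given the pattern before layer $l$, the rank test is decided by $d$ polynomials of degree at most $2d$.
The pattern of layer $l$ and the distance test are decided by the polynomials $g(x_s)-t$ and $(g(x_s)-t)^2-N_l(g)^2$.
So $L$ rounds with $m\le3d|T|$ and $\Delta'\le2d\Delta$ determine all outputs.
The logarithm of their number is at most
\begin{align*}
CPL\big(L\log B+\log(\mathrm edS)\big)\le CPL^2\log(\mathrm edLSH).
\end{align*}

\smallskip\noindent\emph{Step 6: (c) in the fine case.}
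A round involving $T_{\rm f}$ is expensive, so we use one only every $k=\lceil\sqrt L\rceil$ layers.
For each sample point, we build a guess of the reference pattern, block by block.

Suppose that the guess is made up to layer $l_0$.
Use the affine functions that it prescribes in these layers.
Then layer $l_0+1$ is a polynomial of degree at most $L$ in $\theta$.
Continue the computation with $\sigma_{\rm c}$ for the next $k$ layers, or up to layer $L$.
Finding the pieces of $T_{\rm c}$ takes at most $k$ rounds, with $m\le d|T_{\rm c}|$ and $\Delta'\le L(q+1)^k$.
In one more round, compare all values computed in this block with $T_{\rm f}$, and take the result as the guess for the block.
Since $\log B\le CH$, each block contributes at most $CP(k^2H+B)\le CPLH$ to the logarithm of the count.
There are at most $k$ blocks.

In a final round, ask all the tests of Step 1 with the guess in place of the reference pattern.
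Here $m\le3dL|T_{\rm f}|$ and $\Delta'\le2dL$, which contributes at most $CPLH$.
The total is at most $CPL^{3/2}H$.

It remains to check that the answers determine $\omega_\theta(x_s)$.
Let $l$ be the number of layers in which the procedure of Step 1 passes both tests.
If the guess is correct up to layer $l_0\le l$, then the computation that uses $\sigma_{\rm f}$ up to layer $l_0$ and $\sigma_{\rm c}$ afterwards is a pseudo-orbit from $x_s$.
By (A1), it has the reference pattern up to layer $l$.
By induction on the blocks, the guess is correct up to layer $l$.
The tests up to layer $l+1$ depend only on this part of the pattern, so the final round performs them correctly.
Reading them in order until the first failure gives the output.
If none fails, then $l=L$, and the guess gives the sign.
\end{proof}

\begin{proof}{Theorem~\ref{thm:main}}
All suprema below are suprema of Borel functions over $\R^P$, so they are measurable for the completed probability measure.
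Let $u_\theta=\one[\omega_\theta=*]$.
Let $\bar f_\theta$ be $\omega_\theta$ with $*$ replaced by $0$.
By Proposition~\ref{prop:surrogate}(c) and Massart's lemma \citep[Theorem 3.7]{mohri18}, every class obtained by applying a fixed $[-1,1]$-valued function to $(\omega_\theta(x),y)$ has empirical Rademacher complexity at most $\gamma=C\sqrt{V(M)/S}$.
Symmetrization and (b) give
\begin{align}
\E\Big[\sup_\theta\frac1S\sum_su_\theta(x_s)\Big]\le\frac1S+2\gamma.\label{eq:u}
\end{align}
By (a), $|f_\theta^M-\bar f_\theta|\le u_\theta$.
Hence the expected Rademacher complexity of $\mathcal F_M$ is at most $3\gamma+1/S$.

The losses $\one[f^M_\theta(x)\ne y]$ and $\one[\bar f_\theta(x)\ne y]$ also differ by at most $u_\theta(x)$.
By symmetrization, (b), and (\ref{eq:u}), the variable
\begin{align*}
X_M=\sup_\theta\Big(\Pr[f^M_\theta(x)\neq y]-\frac1S\sum_s\one[f^M_\theta(x_s)\ne y_s]\Big)
\end{align*}
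has expectation at most $4\gamma+2/S$.
Apply McDiarmid's inequality to $X_{M_j}$, where $M_j=\exp(2^j)$ and $j\ge0$, with failure probability $2^{-j-1}\delta$.
Given $M$, take the least $j$ with $M_j\ge M$.
Then $2^j\le1+2\log M$, so $V(M_j)+j+1\le CV(M)$.
The event $f_\theta(x)\neq y$ implies $f_\theta^{M_j}(x)\ne y$.
The event $f_\theta^{M_j}(x_s)\ne y_s$ implies the event counted in (\ref{eq:risk}).
This proves (\ref{eq:risk}).
\end{proof}

\begin{proof}{Corollary~\ref{cor:reg}}
Up to an additive constant, $v(z)=\frac12\int\sgn(z-t)v'(t)\,\mathrm dt$.
Subtracting $t$ from $b_L$ gives another affine parametrization with the same $P$ and the same backward factors.
Let $\mathcal F_{M,t}$ be its class, and let $\tilde x_s$ be independent with densities $p_{c,x_s}$.
Moving the integrals out of the supremum and using the symmetry of the signs $\epsilon_s$, we bound the left-hand side by
\begin{align*}
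\frac12\int|v'(t)|\,\E\big[\hat R(\mathcal F_{M,t},\tilde x_1,\ldots,\tilde x_S)\big]\,\mathrm dt.
\end{align*}
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}{Corollary~\ref{cor:general}}
Regard $(x+\xi_0,\xi_1',\xi_1,\ldots,\xi_{L-1},\xi_L')$ as the input.
Its distribution is $\sqrt c$-diffuse.
Carry each noise coordinate to the layer that uses it through units with the identity activation and $\Lambda=\R$.
For the original units, take $\Lambda=\emptyset$.
The enlarged network has width at most $2dL$ and satisfies Assumption~\ref{as:sigma} with $a=1$.
For $l\ge2$, its weight matrix $\tilde W$ and its matrix $D$ of live units satisfy
\begin{align*}
\tilde W=\begin{pmatrix}W_l&W_l&I&0\\0&0&0&I\end{pmatrix},\qquad D=\operatorname{diag}(0,I,I,I),\qquad I+\tilde W\tilde W^*=2\tilde WD\tilde W^*.
\end{align*}
For $l=1$, the first block column is absent and $\tilde W\tilde W^*\succeq I$.
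Thus the backward factor is at most $\sqrt2$ for all parameters and inputs, and the proof of Corollary~\ref{cor:reg} applies.
\end{proof}

\begin{proof}{Theorem~\ref{thm:lower}}
All constants in this proof are absolute.

\smallskip\noindent\emph{The activation function.}
Let $\chi:\R\to[0,1]$ be a Gevrey cutoff function that is supported in $(1,2)$, equals $1$ on $[5/4,7/4]$, and satisfies $|\chi^{(j)}|\le(Cj^2)^j$.
Set
\begin{align*}
\sigma(t)=t+\tanh t+\phi(t),\qquad\phi(t)=c_1\sum_{n\ge1}\mathrm e^{-2^n}\chi(2^nt)\cos(2\pi4^nt).
\end{align*}
The terms have disjoint supports in $(0,1)$.
The $j$th derivative of the $n$th term is at most $\mathrm e^{-2^n}(Cj^24^n)^j$.
This tends to $0$ as $n\to\infty$, and it is at most $(Cj^4)^j$.
For small $c_1\in(0,1)$, we have $|\phi'|\le1/2$.
So $\sigma$ is smooth, $3$-Lipschitz, and satisfies Assumption~\ref{as:sigma} with $\Lambda=\R$ and $a=1/2$.

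\smallskip\noindent\emph{A packing.}
Let $m=d/2$ and $Q=\lfloor\sqrt{\log M}\rfloor$.
Write $x=(x',x'')\in[0,1]^m\times[0,1]^m$.
For $u=(u_1,\ldots,u_m)$ with $u_j\in\{0,\ldots,Q-1\}^m$, let
\begin{align*}
\psi_j=x_j'+\langle u_j,x''\rangle\in[0,mQ],\qquad g_u(x)=\sum_{j=1}^m\cos2\pi\psi_j.
\end{align*}
Let $Z=g_ug_{\tilde u}$.
Given $x''$, the pairs $(\cos2\pi\psi_j,\cos2\pi\tilde\psi_j)$ are independent over $j$.
Their entries are bounded by $1$, centered, and of variance $1/2$, and their covariances $\gamma_j$ satisfy $|\gamma_j|\le1/2$.
Hoeffding's inequality gives $\E[g_u^8]\le Cm^4$, so $\E[Z^4]\le Cm^4$.
Since $m\ge4$,
\begin{align*}
\E[Z^2\mid x'']\ge\sum_{i\ne j}\Big(\frac14+2\gamma_i\gamma_j\Big)\ge\frac{m(m-1)}4-\frac m2\ge\frac{m^2}{16}.
\end{align*}
By H\"older's inequality, $\E|Z|\ge\E[Z^2]^{3/2}/\E[Z^4]^{1/2}\ge c_2m$ for some $c_2\in(0,1)$.

On the other hand, $\E[Z]$ is half the number of $j$ with $u_j=\tilde u_j$.
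If this number is at most $c_2m$, then $\E[\max\{-Z,0\}]\ge c_2m/4$.
The Paley--Zygmund inequality then gives a constant $c_3\in(0,1)$ with
\begin{align}
\Pr[g_ug_{\tilde u}\le-c_3m]\ge c_3.\label{eq:sep}
\end{align}
At most $2^mQ^{(1-c_2)m^2}$ tuples agree with a given one in more than $c_2m$ places.
A greedy choice gives a set $\mathcal U$ in which all pairs of distinct tuples satisfy (\ref{eq:sep}), with $|\mathcal U|\ge2^{-m}Q^{c_2m^2}$.
For large $C_0$, we have $|\mathcal U|\ge Q^{c_2m^2/2}$.

\smallskip\noindent\emph{The networks.}
Choose $n$ with $8mQ\le2^n<16mQ$, and let $\alpha=c_1\mathrm e^{-2^n}$ and $\beta=c_3\alpha/(6m)$.
Let the hidden units receive
\begin{align*}
t_j=\tfrac542^{-n}+4^{-n}\psi_j\quad\text{and}\quad-t_j+\beta x_j''\qquad(j=1,\ldots,m),
\end{align*}
and let $W_2=d^{-1/2}(1,\ldots,1)$.
We have $2^nt_j\in[5/4,7/4]$ and $4^nt_j-\psi_j\in\mathbb Z$.
Since $t+\tanh t$ is odd and $\phi(-t_j)=0$, it follows that $\sigma(t_j)+\sigma(-t_j)=\alpha\cos2\pi\psi_j$.
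Hence
\begin{align*}
|\sqrt d\,z_2/\alpha-g_u|\le3m\beta/\alpha=c_3/2.
\end{align*}
On the event in (\ref{eq:sep}), $g_u$ and $g_{\tilde u}$ have opposite signs.
Both have absolute value at least $c_3$, because both are bounded by $m$.
So the two classifiers disagree with probability at least $c_3$.

Each row of $W_1$ has norm at most $4^{-n}mQ+\beta\le1/(2m)$, and each entry of $b_1$ is at most $1/(2m)$ in absolute value.
Thus $\Vert W_1\Vert,\Vert b_1\Vert\le1$.
Adding the first $m$ rows to the last $m$ rows makes $W_1$ block triangular, so
$s_{\min}(W_1)\ge|\det W_1|=(4^{-n}\beta)^m$.
Also $s_{\min}(W_2)=1$.
Therefore $\log\kappa(\theta)\le Cm^2Q\le\log M$ for large $C_0$, and all these networks belong to $\Theta_{d,M}$.

\smallskip\noindent\emph{The lower bound.}
Draw the target uniformly from $\mathcal U$.
Once the inputs and the internal randomness of the algorithm are fixed, it has at most $2^S$ possible outputs.
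Each output has error less than $c_3/2$ for at most one target.
So the probability of error less than $c_3/2$ is at most $2^S/|\mathcal U|$.
This is at most $1/2$ when $S\le c_0d^2\log\log M$ with $c_0\le c_3/2$ small enough.
Hence some target has the stated property.
\end{proof}

\section{Comparison to existing bounds}
Table~\ref{tab:compare} lists bounds of the form $\sqrt{V/S}$ for the unregularized classifier that hold without an upper bound on the weights.
The first three rows are distribution-free and allow arbitrary widths.
The last two require diffuse inputs and a backward factor of at most $M$; we omit their dependence on $\rho$ and $a$, which is given in (\ref{eq:V}).

\begin{table}[h]
\centering
\caption{Weight-independent bounds, up to logarithmic factors in the network size and $S$.}\label{tab:compare}
\begin{tabular}{l|l|l}
\hline
Source & Activation functions & $V$\\
\hline
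\citet{bartlett19} & piecewise linear & $PL$\\
\citet{bartlett98} & piecewise polynomial & $PL^2$\\
\citet{karpinski97} & Pfaffian & $P^2U^2$\\
\hline
Theorem~\ref{thm:main} (coarse case) & Assumption~\ref{as:sigma} & $PL^2\log\log(16M)$\\
Theorem~\ref{thm:main} (fine case) & Assumption~\ref{as:sigma} & $PL^{3/2}\log(\mathrm eM)$\\
\hline
\end{tabular}
\end{table}

\end{document}
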